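# On the possibility of estimating the density of the maximum from log-concave parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density $g_n$ of the maximum of $n$ independent and identically distributed observations has no universally consistent estimate. We ask whether it helps to record the same observations in several parts. Let each observation be the sum of a fixed number $d\geqslant2$ of independent recorded parts with a common, unknown log-concave density. We show that the minimax $L_1$ risk for estimating $g_n$ is asymptotic to

$$\frac de\left(\frac{(d-1)\log\log n}{\log n}\right)^{d-1}.$$

If only the totals are kept, no estimate is consistent throughout the same model. We also find the limiting minimax risk, in the supremum norm, for the maximum of $n^\alpha$ observations, $\alpha\geqslant1$. For parts with an arbitrary common density, we characterize when consistency in the supremum norm is possible under contiguous alternatives.

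*MSC:* primary 62G07; secondary 62G32; 62C20; 60E15

*Keywords:* Density estimation; Maxima; Minimax risk; Log-concavity; Convolution; Majorization

## 1. Introduction and main result

Consider an independent and identically distributed (i.i.d.) sample $X_1,\dots,X_n$ with unknown density $f$ and distribution function $F$. The largest of $m$ such observations has distribution function $F^m$ and density $g_m=mfF^{m-1}$. Already for $m=n$, these depend on a region in which the sample has only a few points. Beirlant and Devroye (1999) proved the following.

**Theorem 1.** *For every estimate $f_n$ of $g_n$, some density $f$ satisfies $\inf_n\boldsymbol E\int|f_n-g_n|\geqslant1/49$.*

They also gave a lower bound in the supremum norm. Novak (2009, 2010) obtained further bounds in that norm, which exclude universally consistent estimates of $F^m$ unless $m=o(n)$. Positive results usually start from a domain of attraction condition with a remainder term; see Moriyama (2022) for estimates of $g_m$.

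These results treat an observation as indivisible. Often it is a total, and one could read the gauge twice a day instead of once. This changes neither the number of days nor the target $g_n$, and the extreme tail of a half-day reading is as poorly observed as that of a daily one. Can it nevertheless make $g_n$ estimable?

Throughout, $d\geqslant2$ is fixed and

$$X_i=\xi_{i1}+\dots+\xi_{id},$$

where the *parts* $\xi_{ij}$ are i.i.d. with density $h$. Thus $f=h^{*d}$. Let $\mathscr L$ be the class of all log-concave densities on the line. The assumption $h\in\mathscr L$ does not put $F$ in a domain of attraction. For example, take $h(x)\propto|x|(1+a\sin\log|x|)$ on $(-1,0)$, with $a\neq0$ small. Then $(1-F(x))/|x|^{2d}$ is a nonconstant periodic function of $\log|x|$ near zero.

An estimate $f_n$ of $g_m$ is any measurable function of $x$ and the data. An estimate $F_n$ of $F^m$ is in addition nondecreasing in $x$, with values in $[0,1]$.

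**Main Theorem.** *Let $m=m_n\geqslant n$ satisfy $\log m/\log n\to1$, and put*

$$\delta_n=d\left(\frac{\log(m/n)+(d-1)\log\log n}{\log n}\right)^{d-1}.$$

*Then, with the infimum taken over all estimates based on the parts,*

$$\inf_{f_n}\sup_{h\in\mathscr L}\boldsymbol E\int|f_n-g_m|\sim\frac{\delta_n}{e}.$$

*Moreover, for every sequence of such estimates there is a fixed $h\in\mathscr L$ with*

$$\limsup_{n\to\infty}\delta_n^{-1}\,\boldsymbol E\int|f_n-g_m|\geqslant\frac1e.$$

The reason is that a record total is rarely produced by a record part. We show that this happens most often for exponential parts, where a fraction of about $\delta_n$ of the extreme totals involve a part beyond the range of the data. The optimal estimate convolves the observed portion of $h$ and then adds half of the largest fraction that can be missing.

Our estimate uses only $\xi_{11},\dots,\xi_{n1}$. By the next theorem, the $n$ morning readings can therefore do what the $n$ daily totals cannot, even when the model is known.

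**Second Theorem.** *There is a constant $c_d>0$ with the following property. For every estimate $F_n$ based on $X_1,\dots,X_n$ alone, some $h\in\mathscr L$ satisfies*

$$\limsup_{n\to\infty}\boldsymbol E\sup_x|F_n(x)-F^n(x)|\geqslant c_d.$$

*The same holds for $\boldsymbol E\int|f_n-g_n|$.*

The parts remain informative at much longer horizons. For $1\leqslant\alpha\leqslant\infty$ and $0\leqslant p\leqslant1$, define

$$p_d(\alpha)=\sum_{j=0}^d(-1)^j\binom dj\Big(1-\frac j\alpha\Big)_+^{d-1},\qquad \rho(p)=\sup_{\lambda>0}\big(e^{-p\lambda}-e^{-\lambda}\big).$$

The first quantity is Fisher's (1929) probability that the largest of $d$ uniform spacings is at most $1/\alpha$. The second equals $(1-p)p^{p/(1-p)}$ for $0<p<1$.

**Third Theorem.** *Let $m\geqslant n$ and $\log m/\log n\to\alpha\in[1,\infty]$. For estimates based on the parts,*

$$\lim_{n\to\infty}\inf_{F_n}\sup_{h\in\mathscr L}\boldsymbol E\sup_x|F_n(x)-F^m(x)|=\tfrac12\rho(p_d(\alpha)).$$

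Thus, for $m\geqslant n$, uniform consistency over $\mathscr L$ is possible exactly when $m=n^{1+o(1)}$. However, the limit stays below the trivial value $1/2$ for all $\alpha<d$. It equals $1/8$ for $d=2$ and $\alpha=4/3$, and it is less than $10^{-6}$ for $d=24$ and $\alpha=2$. These are limits in $\log n$, and we make no claim about moderate sample sizes.

Finally, we drop the shape constraint. Call $F_n$ *locally consistent at $h$* if $\sup_x|F_n-F^n|\to0$ in probability along every sequence of densities $h_n$ for which the laws of the $nd$ parts are contiguous to their laws under $h$. Here $F$ is computed from $h_n$. Let $S$ and $S'$ be two totals that share one part and are otherwise independent, and set

$$\pi(t)=\boldsymbol P\{S'>t\mid S>t\}.$$

Let $W_n(t)$ be the fraction of the $\binom{nd}{d}$ sets of $d$ recorded parts whose sum exceeds $t$.

**Fourth Theorem.** *Let $h$ be any density. If $\pi(t)\to0$ as $t$ increases to the right endpoint of $F$, then $\exp(-nW_n)$ is locally consistent at $h$. Otherwise no estimate based on the parts is locally consistent at $h$. The condition holds for every $h\in\mathscr L$ and fails for nonnegative subexponential parts.*

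Recombining recorded components is an old idea. It underlies the joint probability method for sea levels of Pugh and Vassie (1980). Frees (1994) and Schick and Wefelmeyer (2004) showed that it can estimate the density of a sum at the rate $n^{-1/2}$, but such absolute error bounds do not control probabilities of order $1/n$.

The closest work that we know is that of Huang et al. (2024). They study how truncating the law of a summand affects the large deviations of a sum with a growing number of terms. They find that light tails are forgiving, whereas heavy tails, which produce a single big jump, are not. From this they derive heuristic guidelines for the sample size. The same contrast appears here, for a fixed number of terms. Our results concern all estimates, give exact minimax constants over $\mathscr L$, and locate the boundary for local consistency.

## 2. Proofs

Write $H$ for the distribution function of $h$, and let $\bar H=1-H$ and $\bar F=1-F$. If $h\in\mathscr L$, then $H$, $\bar H$ and the convolution powers of $h$ are log-concave (Bagnoli and Bergstrom, 2005; Saumard and Wellner, 2014). Hence $h/\bar H$ is nondecreasing and $h/H$ is nonincreasing. For $x<x'$ inside the support, this gives

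$$\frac{\bar H(x')}{\bar H(x)}\leqslant\frac{h(x')}{h(x)}\leqslant\frac{H(x')}{H(x)}.\tag{1}$$

Also, $\Psi=-\log\bar H$ is convex, and its inverse $Q$ is concave on $(0,\infty)$.

Let $\xi_1,\dots,\xi_d$ be parts independent of the data, and put

$$S=\sum_j\xi_j,\quad V_j=\Psi(\xi_j),\quad T=\sum_jV_j,\quad M=\max_jV_j,\quad D=M/T.$$

The $V_j$ are independent standard exponential variables. The vector $(V_j/T)$ is uniform on the simplex and independent of $T$. In particular, $D$ has a continuous law, $\boldsymbol P\{D\leqslant1/\alpha\}=p_d(\alpha)$, and

$$\boldsymbol P\{V_1>b\mid T\}=(1-b/T)_+^{d-1},\qquad b\geqslant0.\tag{2}$$

Define $\tau(z)$ by $\boldsymbol P\{T>\tau(z)\}=1/z$. Since $\boldsymbol P\{T>s\}\sim s^{d-1}e^{-s}/(d-1)!$,

$$\tau(z)=\log z+(d-1)\log\log z+O(1).\tag{3}$$

By log-concavity of the gamma tail, $T-s$ given $T>s$ is stochastically smaller than $T$.

By *Chebyshev's association inequality* we mean that two nondecreasing functions of one random variable have nonnegative covariance. We always take $n$ large, and set

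$$K=\sqrt{\log\log n},\quad\varepsilon=1/K,\quad k=e^K,\quad\ell=\log(n/k),\quad\chi(v)=\min\big(1,e^{\varepsilon(v-\ell)}\big).$$

The function $\chi$ is a soft indicator that a part lies beyond the range of the data.

The first lemma shows that exponential parts are the worst case.

**Lemma 1.** *Let $h\in\mathscr L$, $s\geqslant0$ and $\bar F(t)\geqslant\boldsymbol P\{T>s\}$. For every bounded nondecreasing function $\varphi$,*

$$\boldsymbol E\{\varphi(M)\mid S>t\}\leqslant\boldsymbol E\{\varphi(M)\mid T>s\}.$$

**Proof.** For $1/d<a<1$, let $\nu_{d,a}$ be the law of the decreasing rearrangement of a uniform point of the simplex, given that its largest coordinate is $a$. We claim that for $a\leqslant b$ there is a coupling of $x\sim\nu_{d,a}$ and $y\sim\nu_{d,b}$ such that

$$\sum_{i>j}x_i\geqslant\sum_{i>j}y_i,\qquad0\leqslant j<d.\tag{4}$$

This is clear for $d=2$. For $d\geqslant3$, the vector $x'=(x_2,\dots,x_d)/(1-a)$ is a rearranged uniform point with $d-1$ coordinates, conditioned on $x_1'\leqslant a/(1-a)$. The same holds for $y'$, with the larger bound $b/(1-b)$. So we can arrange that $x_1'\leqslant y_1'$, and then, by induction, that $x'$ and $y'$ satisfy (4). Since $1-a\geqslant1-b$, the claim follows.

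Relation (4) says that $y$ majorizes $x$. As $Q$ is concave, $\sum Q(Tx_i)\geqslant\sum Q(Ty_i)$ (Marshall and Olkin, 1979). Thus $\boldsymbol P\{S>t\mid T,D\}$ is nonincreasing in $D$.

Put $\bar\varphi(u)=\boldsymbol E\varphi(uD)$, which is nondecreasing. Chebyshev's association inequality, applied to $D$ given $T$, yields the first step in

$$\boldsymbol E\{\varphi(M)\mid S>t\}\leqslant\boldsymbol E\{\bar\varphi(T)\mid S>t\}\leqslant\bar\varphi(s)+\frac{\boldsymbol E(\bar\varphi(T)-\bar\varphi(s))_+}{\boldsymbol P\{T>s\}}.$$

The last expression equals $\boldsymbol E\{\bar\varphi(T)\mid T>s\}=\boldsymbol E\{\varphi(M)\mid T>s\}$. □

The second lemma shows that the missing fraction varies slowly with the level. We need this for the exact constant in $L_1$, and it is the reason for using a soft indicator.

**Lemma 2.** *Let $h\in\mathscr L$, and put*

$$\theta(t)=\boldsymbol E\{\chi(V_1)\mid S>t\},\qquad r(t)=\boldsymbol E\{\chi(V_1)\mid S=t\}.$$

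*On $\{\bar F>0\}$, the function $\theta$ is nondecreasing and $\theta\bar F^\varepsilon$ is nonincreasing. Moreover, $(1-\varepsilon)\theta(S)\leqslant r(S)\leqslant\theta(S)$ almost surely.*

**Proof.** Let $R=S-\xi_1$, and take $t<t'$ with $\bar F(t')>0$. Given $S>t$, the density of $\xi_1$ is proportional to $h(x)\boldsymbol P\{R>t-x\}$. By log-concavity, the ratio $\boldsymbol P\{R>t'-x\}/\boldsymbol P\{R>t-x\}$ is nondecreasing in $x$. Hence $\theta(t')\geqslant\theta(t)$. This is a simple form of the monotonicity in Efron (1965).

Next put $\bar\chi(v)=\boldsymbol E\chi(v+V_1)$ and

$$B=\bar\chi(\Psi(t-R)),\qquad\Gamma=\bar H(t'-R)/\bar H(t-R).$$

As functions of $R$, $B$ is nonincreasing and $\Gamma$ is nondecreasing. Write $\boldsymbol E_t$ for expectation given $S>t$. Then $\boldsymbol E_t\Gamma=\bar F(t')/\bar F(t)$, and lack of memory gives $\boldsymbol E_tB=\theta(t)$. Since $\bar\chi(v+u)\leqslant e^{\varepsilon u}\bar\chi(v)$ for $u\geqslant0$,

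$$\theta(t')\frac{\bar F(t')}{\bar F(t)}\leqslant\boldsymbol E_t\{\Gamma^{1-\varepsilon}B\}\leqslant\boldsymbol E_t\{\Gamma^{1-\varepsilon}\}\,\theta(t)\leqslant\left(\frac{\bar F(t')}{\bar F(t)}\right)^{1-\varepsilon}\theta(t).$$

The last two steps use the association inequality and Jensen's inequality. This proves the second assertion.

Finally, regard $\theta$ and $r$ as functions of $u=\bar F(t)$. Then $u\theta(u)=\int_0^ur$, so $r=\theta+u\theta'$ almost everywhere. The two monotonicity properties give $-\varepsilon\theta\leqslant u\theta'\leqslant0$. □

We now estimate the observed portion of $h$. Let $Z_1>\dots>Z_n$ be the ordered values of $\xi_{11},\dots,\xi_{n1}$. For integers $k\leqslant i\leqslant n-\sqrt n$, let $v_i=\min(i,n-i)$ and $j_i=\lceil v_i^{3/4}\rceil$, and define

$$\hat h(x)=\big(1-(k/i)^\varepsilon\big)\,\frac{j_i}{n(Z_i-Z_{i+j_i})},\qquad Z_{i+1}<x\leqslant Z_i.\tag{5}$$

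Set $\hat h=0$ elsewhere, and let $\hat f=\hat h^{*d}$.

**Lemma 3.** *There are numbers $\eta_n\to0$ such that, uniformly over $h\in\mathscr L$, the following holds on an event $\Omega_n$ of probability $1-o((\log n)^{-d})$. With $\tilde\chi=\chi\circ\Psi$,*

$$\hat h\leqslant h,\qquad|\hat h-(1-\tilde\chi)h|\leqslant\big(\eta_n\tilde\chi+I_{\{H\leqslant2/\sqrt n\}}\big)h.$$

**Proof.** The $U_i=\bar H(Z_i)$ are increasing uniform order statistics. Chernoff's binomial bounds give

$$\boldsymbol P\{|nU_s/s-1|>\gamma\}\leqslant2e^{-s\gamma^2/4},\qquad0<\gamma<1.$$

The variables $U_i$, $1-U_i$ and $U_{i+j_i}-U_i$ are distributed as $U_s$ with $s=i$, $n+1-i$ and $j_i$, respectively. Let $\Omega_n$ be the event that, for every $i$ in (5), each of them differs from its $s/n$ by a relative error of at most $v_i^{-1/4}$. Then

$$\boldsymbol P\{\Omega_n^c\}\leqslant12\sum_{v\geqslant k}e^{-v^{1/4}/4}=o((\log n)^{-d}),$$

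because $k^{1/4}/\log\log n\to\infty$.

On $\Omega_n$, both $H$ and $\bar H$ vary by a factor $1+O(v_i^{-1/4})$ over $[Z_{i+j_i},Z_i]$. By (1), so does $h$. The integral of $h$ over this interval is $U_{i+j_i}-U_i$. Therefore the last fraction in (5) equals $h(x)(1+O(v_i^{-1/4}))$. Likewise, $\tilde\chi(x)=(k/i)^\varepsilon(1+O(v_i^{-1/4}))$.

Considering separately the cases $v_i=i$ and $v_i=n-i\geqslant\sqrt n$, we see that $v_i^{-1/4}\leqslant k^{-1/4}(k/i)^\varepsilon$. So on the intervals in (5),

$$|\hat h-(1-\tilde\chi)h|\leqslant Ck^{-1/4}\tilde\chi h,$$

with an absolute constant $C$. This also gives $\hat h\leqslant h$.

To the right of these intervals, $n\bar H\leqslant k(1+O(k^{-1/4}))$. Thus $\tilde\chi=1-O(k^{-1/4})$, and the same bound holds. To their left, $H\leqslant2/\sqrt n$. Take $\eta_n=Ck^{-1/4}$. □

For the lower bounds we use Le Cam's two-point inequality. If two laws of the data are at total variation distance at most $1-\omega$, and their targets are at distance $\Delta$, then every estimate has risk at least $\omega\Delta/2$ under one of them. A standard category argument then produces a fixed bad density.

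**Lemma 4.** *Let $R_n(h)$ be the risk of a given estimate in either norm, let $a_n>0$, and let $\mathscr H\subset\mathscr L$ be nonempty, with $L_1$ closure $\overline{\mathscr H}$. Suppose that every $h\in\mathscr H$ is the $L_1$ limit of densities $h_n\in\overline{\mathscr H}$ with*

$$\liminf_{n\to\infty}\max(R_n(h),R_n(h_n))/a_n\geqslant1.$$

*Then $\limsup_nR_n(h)/a_n\geqslant1$ for some $h\in\mathscr L$.*

**Proof.** The class $\mathscr L$ is closed in $L_1$, as one sees by passing to an almost everywhere convergent subsequence. If the loss is truncated at a constant, the risk is continuous in $h$. Hence $R_n$ is lower semicontinuous. The sets

$$\{h\in\overline{\mathscr H}:R_n(h)>(1-1/j)a_n\text{ for some }n\geqslant j\},\qquad j\geqslant1,$$

are therefore open in the complete space $\overline{\mathscr H}$. They are dense by assumption, so by Baire's theorem they have a common point. □

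**Proof of the Main Theorem.** Write $\delta=\delta_n$, $\tau=\tau(m)$ and $L=\log(m/n)+(d-1)\log\log n$. We have $L\geqslant K^2$, $\delta\to0$ and $\delta\geqslant(\log n)^{1-d}$. By (3),

$$\tau=\log n+L+O(1)\sim\log n.$$

*The upper bound.* Our estimate is

$$f_n(t)=\lambda_1(t)\exp\Big(-\int_t^\infty\lambda_1\Big),\qquad\lambda_1=(1+\delta/2)\,m\hat f.$$

Its loss is at most 2, so $\Omega_n^c$ contributes $o(\delta)$ to the risk. Fix data in $\Omega_n$. Expectations now refer to the fresh variables, and all error terms are uniform in $h$ and the data.

We have $\hat f(t)=f(t)\boldsymbol E\{\Pi\mid S=t\}$, where $\Pi=\prod_j\hat h(\xi_j)/h(\xi_j)$. All factors of $\Pi$ lie in $[0,1]$. Writing $I_j$ for the indicator of $H(\xi_j)\leqslant2/\sqrt n$, we obtain from Lemma 3 that

$$\Big|\Pi-\prod_j(1-\chi(V_j))\Big|\leqslant\sum_j(\eta_n\chi(V_j)+I_j).\tag{6}$$

For every bounded nondecreasing $w\geqslant0$, the association inequality gives

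$$\boldsymbol E\{I_jw(S)\}\leqslant2n^{-1/2}\boldsymbol Ew(S).\tag{7}$$

All the $V_j$ except the largest are at most $T/2$. Hence

$$1-\sum_j\chi(V_j)\leqslant\prod_j(1-\chi(V_j))\leqslant1-\chi(M)\leqslant1-\sum_j\chi(V_j)+d\chi(T/2).\tag{8}$$

If $0\leqslant w\leqslant m$ and $\boldsymbol Ew(S)\leqslant2$, then, since $m=n^{1+o(1)}$,

$$\boldsymbol E\{\chi(T/2)w(S)\}\leqslant2e^{-\varepsilon\ell/4}+m\boldsymbol P\{T>3\ell/2\}=o(\delta).\tag{9}$$

Let $y(t)=m\bar F(t)$. Define $t_1$ by $y(t_1)=1$, and put $\theta_1=\theta(t_1)$. Apply (8), then (9) with $w=mI_{(t_1,\infty)}$, and then Lemma 1. This gives

$$d\theta_1\leqslant\boldsymbol E\{\chi(M)\mid T>\tau\}+o(\delta)\leqslant d\,\boldsymbol E\{\chi(V_1)\mid T>\tau\}+o(\delta).$$

If $V_0$ is another independent standard exponential variable, then $\chi(v)=\boldsymbol P\{v>\ell-KV_0\}$. By (2),

$$\boldsymbol E\{\chi(V_1)\mid T>\tau\}\leqslant\tau^{1-d}\,\boldsymbol E\{(T-\ell+KV_0)^{d-1}\mid T>\tau\}=\left(\frac{L+O(K)}{\tau}\right)^{d-1}.$$

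Here we used that $T-\tau$ has bounded conditional moments. Consequently,

$$0\leqslant d\theta_1\leqslant(1+o(1))\delta.\tag{10}$$

Now take $w(t)=me^{-y(t)/2}$. This function is nondecreasing, and $\boldsymbol Ew(S)\leqslant2$ because $y(S)$ is uniform on $(0,m)$. By Lemma 2, $\theta(t)/\theta_1$ lies between 1 and $y(t)^{-\varepsilon}$, and

$$\boldsymbol E\{|r(S)-\theta_1|w(S)\}\leqslant\theta_1\int_0^\infty\big(|y^{-\varepsilon}-1|+\varepsilon(1+y^{-\varepsilon})\big)e^{-y/2}\,\mathrm dy=o(\delta).$$

Combining this with (6)–(10), we get

$$\begin{aligned}\int|\hat f-(1-d\theta_1)f|\,w&\leqslant d\,\boldsymbol E\Big\{\big(|r(S)-\theta_1|+\eta_nr(S)+\chi(T/2)+I_1\big)w(S)\Big\}\\&=o(\delta).\end{aligned}\tag{11}$$

Put $\kappa=(1+\delta/2)(1-d\theta_1)$ and $\lambda_2=\kappa mf$. By (10), $|\kappa-1|\leqslant(1/2+o(1))\delta$. With $\Lambda_i(t)=\int_t^\infty\lambda_i$, we have

$$\int|\lambda_1e^{-\Lambda_1}-\lambda_2e^{-\Lambda_2}|\leqslant2\int|\lambda_1-\lambda_2|e^{-\Lambda_2}.\tag{12}$$

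To see this, take a unit-rate Poisson process in the upper half-plane. The abscissa of its rightmost point below the graph of $\lambda_i$ has the defective density $\lambda_ie^{-\Lambda_i}$. The two points can differ only if the rightmost point below $\max(\lambda_1,\lambda_2)$ lies between the two graphs. That event has probability at most $\int|\lambda_1-\lambda_2|e^{-\Lambda_2}$, which proves (12).

Since $\Lambda_2=\kappa y\geqslant y/2$, the right side of (12) is $o(\delta)$ by (11). Finally,

$$\int|\lambda_2e^{-\Lambda_2}-g_m|=\int_0^m\big|\kappa e^{-\kappa y}-(1-y/m)^{m-1}\big|\,\mathrm dy\leqslant\frac2e|\log\kappa|+O(1/m),$$

because $\int_0^\infty|\partial_\kappa(\kappa e^{-\kappa y})|\,\mathrm dy=2/(e\kappa)$. The risk is thus at most $(1+o(1))\delta/e$.

*The lower bounds.* Let $\mathscr H$ consist of the members of $\mathscr L$ that are exactly exponential on some right half-line. This class is dense in $\mathscr L$: continue $\log h$ by a steep line from a high quantile, and renormalize.

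Fix $h\in\mathscr H$. After an affine change of the axis, $\bar H(x)=e^{-x}$ for $x\geqslant x_0>0$. Then $Q(v)=v$ for $v\geqslant x_0$, and $Q(v)\leqslant v$ everywhere by concavity. So $S\leqslant T$, with equality on $A=\{\min_jV_j\geqslant x_0\}$. By (2), $\boldsymbol P\{A\mid T>\tau\}\to1$. Hence $m\bar F(\tau)\to1$.

Let $b=\log n+K$, and let $h_n\in\mathscr L$ be $h$ conditioned on $(-\infty,b]$. The laws of the data under $h$ and $h_n$ are at total variation distance at most $nde^{-b}\to0$. If $F_*$ is the distribution function of a total under $h_n$, then

$$1-F_*(t)=(1-e^{-b})^{-d}\,\boldsymbol P\{S>t,\ M\leqslant b\}.\tag{13}$$

Put $\tau'=\tau-dx_0$ and $b'=b-x_0$. Then $\tau'-b'\sim L$ and $1/2<b'/\tau'<1$. By lack of memory,

$$\begin{aligned}\boldsymbol P\{S>\tau,\ M>b\}&\geqslant\boldsymbol P\{T>\tau,\ M>b,\ A\}=e^{-dx_0}\boldsymbol P\{T>\tau',\ M>b'\}\\&\geqslant e^{-dx_0}\boldsymbol P\{T>\tau'\}\,d(1-b'/\tau')^{d-1}\sim\delta/m.\end{aligned}$$

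From (13) and convexity,

$$F_*^m(\tau)-F^m(\tau)\geqslant mF^{m-1}(\tau)\big(F_*(\tau)-F(\tau)\big)\geqslant(1-o(1))\delta/e.$$

The $L_1$ distance between the two targets is at least twice this. By the two-point inequality, every estimate has risk at least $(1-o(1))\delta/e$ at $h$ or at $h_n$. This is the minimax lower bound, and Lemma 4 gives the last assertion of the theorem. □

**Proof of the Second Theorem.** We reflect the axis and work with minima. Let $\mathscr H$ consist of the log-concave densities that have compact support in $[0,\infty)$, are infinitely differentiable on $(0,\infty)$, and equal $\beta x$ just to the right of zero for some $\beta>0$. An example is a multiple of $xe^{-v(x)}$ on $(0,1)$, where $v$ is smooth and convex, vanishes near 0, and differs from $1/(1-x)$ by an affine function near 1.

Let $u(x)=x_+$. Choose a nonzero smooth function $\zeta\geqslant0$ supported in $[1,2]$, and put $\phi=\zeta^{(2d)}$. After multiplying $\zeta$ by a small constant, we may assume that $u+\phi$ is positive and log-concave on $(0,\infty)$. Define

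$$\Phi=(u+\phi)^{*d}-u^{*d}.$$

Since $\phi*u^{*j}=\zeta^{(2d-2j)}$ for $j\leqslant d$, the function $\Phi$ has compact support. It is not zero, because $\phi$, and hence $\Phi$, has a positive Laplace transform. Fix $z>0$ with $\int_0^z\Phi\neq0$. These choices depend only on $d$.

Given $h\in\mathscr H$, define $s$ by $n\beta^ds^{2d}=1$, and set

$$\phi_s(x)=\beta s\,\phi(x/s),\qquad h_n=h+\phi_s.$$

For large $n$ we have $h_n\in\mathscr H$, and $h_n\to h$ in $L_1$.

Write $h=\beta u+\psi$, where $\psi$ is smooth on $\mathbb R$ and vanishes on the negative half-line. In the expansion of $h_n^{*d}-h^{*d}$, the terms without $\psi$ add up to $\beta^ds^{2d-1}\Phi(x/s)$. Every other term contains the factor

$$\phi_s*\psi=\beta s^{2d+1}\,\zeta(\cdot/s)*\psi^{(2d)},$$

which is uniformly $O(s^{2d+2})$. All factors vanish on the negative half-line and are locally bounded, uniformly in $s$. Both $h_n^{*d}-h^{*d}$ and its leading term vanish outside a fixed bounded interval. Hence

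$$\int\Big|h_n^{*d}(x)-h^{*d}(x)-\frac{\Phi(x/s)}{ns}\Big|\,\mathrm dx=o(1/n).$$

The two samples of totals can therefore be coupled to agree with probability

$$\Big(1-\tfrac12\int|h_n^{*d}-h^{*d}|\Big)^n\to\exp\Big(-\tfrac12\int|\Phi|\Big)>0.$$

The probability that the minimum of $n$ totals exceeds $sz$ tends to $\exp(-z^{2d}/(2d)!)$ under $h$. Under $h_n$ it tends to this number multiplied by $\exp(-\int_0^z\Phi)\neq1$. The two-point inequality now gives, in either norm, a positive asymptotic lower bound that does not depend on $h$. Apply Lemma 4. □

**Proof of the Third Theorem.** Write $p=p_d(\alpha)$. For the lower bound, let $h$ be the standard exponential density, and truncate it at $b=\log n+K$ as before. Fix $\lambda>0$ and let $t=\tau(m/\lambda)$. Given $T>t$, we have $b/T\to1/\alpha$ in probability. By (13),

$$m\bar F(t)=\lambda,\qquad m(1-F_*(t))=(1+o(1))\lambda\,\boldsymbol P\{D\leqslant b/T\mid T>t\}\to\lambda p.$$

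The two-point inequality gives the asymptotic lower bound $(e^{-p\lambda}-e^{-\lambda})/2$. Now take the supremum over $\lambda$. This argument also applies along subsequences.

For the upper bound, the constant estimate $1/2$ suffices when $p=0$. So assume that $p>0$, that is, $\alpha<d$. Put

$$\Lambda(t)=m\int_t^\infty\hat f,\qquad F_n=\tfrac12\big(e^{-\Lambda}+e^{-\Lambda/p}\big).$$

Fix data in $\Omega_n$, and again write $y=m\bar F$. Then $\Lambda\leqslant y$, and $\Lambda(t)=y(t)\boldsymbol E\{\Pi\mid S>t\}$ when $y(t)>0$.

Inequalities (6) and (7) do not involve $m$. Combine them with Lemma 1, taking $\varphi=1-(1-\chi)^d$ and $s=\tau(m\log n)$. Whenever $y(t)\geqslant1/\log n$, we get

$$\boldsymbol E\{\Pi\mid S>t\}\geqslant\boldsymbol E\{(1-\chi(M))^d\mid T>s\}-d\eta_n-2d/\sqrt n.$$

Given $T>s$, $M/\log n$ converges in law to $\alpha D$. Since $\ell\sim\log n$ and $\varepsilon\log n\to\infty$, the right side tends to $\boldsymbol P\{\alpha D<1\}=p$. Thus, uniformly in $t$ and $h$,

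$$\Lambda\leqslant y\leqslant(1+o(1))\Lambda/p+1/\log n.$$

Also, $F^m=e^{-y}+o(1)$ uniformly. It follows that

$$e^{-\Lambda/p}-o(1)\leqslant F^m\leqslant e^{-\Lambda}+o(1).$$

Hence $\sup|F_n-F^m|\leqslant\rho(p)/2+o(1)$ on $\Omega_n$. Since $\boldsymbol P\{\Omega_n^c\}\to0$, the proof is complete. □

**Proof of the Fourth Theorem.** The statistic $W_n(t)$ is a $U$-statistic with mean $\bar F(t)$. Put $q(x)=\boldsymbol P\{S>t\mid\xi_1=x\}$, so that

$$\boldsymbol Eq(\xi_1)=\bar F(t),\qquad\boldsymbol Eq^2(\xi_1)=\pi(t)\bar F(t).$$

Two terms of $W_n(t)$ have covariance at most $\pi(t)\bar F(t)$ if they share exactly one part, and at most $\bar F(t)$ if they share more. The variance formula of Hoeffding (1948) therefore gives, for every density,

$$\operatorname{Var}\{nW_n(t)\}\leqslant Cn\bar F(t)\,(\pi(t)+1/n),\tag{14}$$

where $C$ depends only on $d$.

Suppose that $\pi(t)\to0$ under $h$. Fix $\lambda>0$, and choose $t_n$ with $n\bar F(t_n)=\lambda$ under $h$. By (14), $nW_n(t_n)\to\lambda$ in probability under $h$, and hence under every contiguous sequence $h_n$.

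Let $\mu_n$ be the mean of $nW_n(t_n)$ under $h_n$. By (14), the variance is at most $2C\mu_n$. If $\mu_n\to\infty$ along a subsequence, then $nW_n(t_n)\to\infty$ in probability along it, a contradiction. So the second moments are bounded, and $\mu_n\to\lambda$ by uniform integrability.

At $t_n$, both the estimate and its target $(1-\mu_n/n)^n$ thus tend to $e^{-\lambda}$. This holds for every $\lambda>0$, and both functions are monotone. Their difference therefore tends uniformly to zero in probability.

Suppose instead that the condition fails. Then there are $a>0$, a subsequence of sample sizes and levels $t=t_n$ with $n\bar F(t)\to1$ and $\pi(t)\geqslant a$. Along this subsequence put

$$h_n=\frac{(1+q)h}{1+\bar F(t)},$$

and put $h_n=h$ otherwise. The likelihood ratio of the $nd$ parts has second moment at most $(1+\bar F(t))^{nd}=O(1)$, so this sequence is contiguous. Under $h_n$, a total exceeds $t$ with probability at least

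$$(1+\bar F(t))^{-d}\,\boldsymbol E\{(1+q(\xi_1))I_{\{S>t\}}\}\geqslant\frac{1+a-o(1)}n.$$

The target at $t$ is thus at most $e^{-1-a}+o(1)$. But a locally consistent estimate satisfies $F_n(t)\to e^{-1}$ in probability under $h$, and by contiguity also under $h_n$. This is a contradiction.

It remains to check the two examples. Let $h\in\mathscr L$ and $\bar F(t)=1/z$. Since $q$ is nondecreasing, $q(x)\bar H(x)\leqslant1/z$, and so $q(\xi_1)\leqslant\min(1,e^M/z)$. By Lemma 1,

$$\pi(t)=\boldsymbol E\{q(\xi_1)\mid S>t\}\leqslant\boldsymbol E\{\min(1,e^M/z)\mid T>\tau(z)\}.$$

This tends to zero as $z\to\infty$, because $M/\log z$ converges in conditional law to $D<1$. For nonnegative subexponential parts, $\pi(t)\geqslant\bar H(t)/\bar F(t)\to1/d$. □
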